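\documentclass[journal,12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\dF}{\delta_{\mathrm F}}
\newcommand{\dD}{\delta_{\mathrm D}}
\newcommand{\mD}{m_{\mathcal D}}
\newcommand{\lD}{\ell_{\mathcal D}}
\newcommand{\RB}{R_{\mathcal B}}

\begin{document}
\title{A Short Coupling Proof of the Regret Bound for Detection Augmented Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Gerogiannis, Huang, Bose and Veeravalli for Detection Augmented Learning (DAL) in piecewise stationary bandits. We compare DAL with a \emph{guarded run}, which ignores early alarms and restarts at a deadline if an alarm is late. Its restarts are well placed on every sample path, so its regret follows from counting rounds. DAL coincides with it unless the guard acts, and a union bound shows that this is rare. The argument needs no nested good events, no recursion for the regret, and no independence between the learner and the alarms. It gives the theorem under the original hypotheses and tuning, with the same finite-horizon inequality. With smaller error probabilities for the detector, it also covers detectors that read the learner's observations.
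\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{B}{andit} algorithms designed for a fixed environment can be used in a changing one by restarting them whenever a statistical test signals a change. We consider this strategy in the following general problem. In round $t\in[T]$, an agent sees a context $C_t$, drawn from a distribution $\mathcal P_t$ on a finite set $\mathcal C$. It plays $A_t\in\mathcal A$ and earns a random reward with mean $f_t(C_t,A_t)$. Its dynamic regret against a class $\Pi$ of maps from $\mathcal C$ to $\mathcal A$ is
\begin{equation}
 R_T:=\mathbb E\left[\sum_{t=1}^T\Big(\max_{\pi\in\Pi}f_t(C_t,\pi(C_t))-f_t(C_t,A_t)\Big)\right].
 \label{eq:regret}
\end{equation}
One round costs at most the largest mean-reward gap, $\bar\Delta:=\sup_{t,c,a,a'}(f_t(c,a)-f_t(c,a'))$.

Two kinds of feedback are allowed. Under \emph{scalar feedback}, the agent observes its reward. This covers parametric, kernelized, H\"older and contextual bandits, and combinatorial full-bandits. Under \emph{item feedback}, each action reveals the outcomes of a known subset of $d$ items or arms. This covers combinatorial semi-bandits and graph feedback. An item's outcome has the same law whichever action reveals it, and outcomes within a round need not be independent. Except in contextual bandits, the context is fixed and $|\mathcal C|=1$.

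The environment is \emph{piecewise stationary} (PS), with unknown, nonrandom change-points
\[
 1=\nu_0<\nu_1<\dots<\nu_{N_T}<\nu_{N_T+1}=T+1.
\]
Segment $k$ consists of rounds $\nu_{k-1},\dots,\nu_k-1$. The data of a round are its context and the feedback that each action would produce. These data are independent across rounds and identically distributed within a segment.

For this model, Gerogiannis, Huang, Bose and Veeravalli~\cite{dal}, extending their earlier work~\cite{dalicml}, prove that Detection Augmented Learning (DAL) carries the regret bound of a stationary algorithm over to the PS setting. Analyses of such methods usually split the sample paths according to whether the detections succeed. Cao et al.~\cite{cao} combine this split with a renewal argument, and Li et al.~\cite{li} expand the regret recursively over the change-points. Besson et al.~\cite{besson} use one global good event. Huang et al.~\cite{dab} use one good event per segment and treat the learner and the detector as black boxes. The proof in~\cite{dal} follows~\cite{dab}, and these two papers are the closest to ours.

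We instead analyze an auxiliary algorithm whose restarts cannot go wrong. Comparing two processes that agree until a rare event is the classical coupling inequality, and our use of it is modeled on the ``identical until bad'' arguments of cryptography~\cite{shoup,br}. Continuing a run with restarts suppressed is also a known device, used for the forced schedule in~\cite{dal} and for adaptive control in~\cite{piece}. We add a deadline for each restart, which joins these continuations into a single run over the whole horizon.

\textbf{Contributions.} We reprove the main theorem of~\cite{dal}, in all of its settings, by coupling DAL with this guarded run. The only outside results used are the inequalities of Hoeffding and Jensen. The algorithm and the theorem are due to~\cite{dal}. We also keep from~\cite{dal,dab} the division of the cost into learning, exploration and delay, the count of context samples, and the final substitution of parameters. Our contribution is the coupling that replaces their analysis of good events. As a by-product, we obtain a guarantee when the detectors also read the learner's observations.

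\section{The DAL Framework}
\label{sec:framework}

Algorithm~\ref{alg:dal} restates DAL. We describe its three components in the form needed for the proof.

\begin{algorithm}[t]
\small
\caption{Detection Augmented Learning~\cite{dal}}
\label{alg:dal}
\textbf{Input}: learner $\mathcal B$, detector $\mathcal D$, actions $a^{(1)},\dots,a^{(\Ne)}$, periods $p_k=\lceil\Ne/\alpha_k\rceil$\\
\textbf{Initialize}: counter $k\leftarrow1$, starting round $b\leftarrow1$, empty histories
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
 \STATE Receive $C_t$ and let $i\leftarrow1+((t-b)\bmod p_k)$
 \IF{$i\le\Ne$}
  \STATE Play $a^{(i)}$, append each observation to its history, and run $\mathcal D$ on those histories
  \STATE On an alarm, \emph{restart}: reset $\mathcal B$, empty all histories, set $b\leftarrow t+1$ and $k\leftarrow k+1$
 \ELSE
  \STATE Let $\mathcal B$ choose the action and receive the feedback
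 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Non-Stationarity Detector.} A copy of $\mathcal D$ watches each history $\mathcal H_j$, $j\in\mathcal J$. Under scalar feedback, $\mathcal J=\mathcal C\times[\Ne]$, and $\mathcal H_{(c,i)}$ stores rewards of $a^{(i)}$ in context $c$. Under item feedback, $\mathcal J=[d]$, and $\mathcal H_j$ stores outcomes of item $j$. We write $F_{k,j}$ for the law of such an observation in segment $k$, and $\mu_{k,j}$ for its mean.

\textbf{Forced Exploration.} While the counter is $k$, each block of $p_k$ rounds opens with one play of every action in the covering set $\{a^{(1)},\dots,a^{(\Ne)}\}$. Under item feedback, these actions together reveal all items. The margin of the covering set is
\[
 \Delta_{\mathrm c}:=\min_{k\in[N_T]}\max_{j\in\mathcal J}|\mu_{k+1,j}-\mu_{k,j}|.
\]

\textbf{Bandit Algorithm.} The learner $\mathcal B$ sees only its own rounds since the last restart. We say that it has regret bound $\RB:[0,T]\to[0,\infty)$ if, under the law of any one segment and for every $n\le T$, its first $n$ steps have expected regret at most $\RB(n)$. Any internal randomness of $\mathcal B$ and $\mathcal D$ is drawn afresh at each restart.

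\section{Theoretical Insights}
\label{sec:theory}

\subsection{On the Detector}

The theorem assumes the following property of $\mathcal D$. It is the horizon-logarithmic property of~\cite{dal}, with the definition of latency written out.

\begin{property}\label{prop:detector}
Given $\dF,\dD\in(0,1)$, there are positive integers $\mD,\lD$ with $\mD+\lD=\mathcal O(\log(T/(\dF\dD)))$ such that the following hold for independent observations whose laws belong to the noise model.
\begin{enumerate}
\item[(i)] On $T$ observations from one law, $\mathcal D$ raises an alarm with probability at most $\dF$.
\item[(ii)] Let $n\ge\mD$ and $n+\lD<T$, and let the means of $F$ and $F'$ differ by at least $\Delta_{\mathrm c}$. On $n$ observations from $F$ followed by $\lD$ from $F'$, $\mathcal D$ stays silent with probability at most $\dD$.
\end{enumerate}
\end{property}

Detectors of this kind for sub-Gaussian noise are given in~\cite{hv}. The proof does not depend on which one is chosen.

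\subsection{On Regret in Piecewise Stationary Environments}

The sample sizes $\mD$ and $\lD$ are converted into numbers of rounds as in~\cite{dal}. For contextual bandits this requires, as it does there, that $s:=\min_{c,t}\mathcal P_t(c)>0$.

\begin{definition}\label{def:windows}
For $k\in[N_T]$, let $m_k:=p_k\,g(\mD)$ and $\ell_k:=p_k\,g(\lD)$. Here $g(x):=x$ if the context is fixed, and otherwise
\[
 g(x):=\left\lceil\frac xs+\frac{\log T}{4s^2}+\sqrt{\frac{x\log T}{2s^3}+\frac{\log^2T}{16s^4}}\,\right\rceil .
\]
Set $\ell_0=\ell_{N_T+1}=0$.
\end{definition}

\begin{assumption}\label{ass:sep}
For every $k\in[N_T]$, $\nu_k-\nu_{k-1}\ge\ell_{k-1}+m_k$.
\end{assumption}

We can now state the main theorem of~\cite{dal}. Appendix~\ref{app:theorem} contains the complete proof.

\begin{theorem}\label{thm:main}
Let $\mathcal B$ have a concave, increasing regret bound $\RB$, let $\mathcal D$ satisfy Property~\ref{prop:detector}, let $\Delta_{\mathrm c}>0$ if $N_T\ge1$, and let Assumption~\ref{ass:sep} hold. For $T\ge3$ and $\eta>1$, run DAL with
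\[
 \alpha_k=\frac{\sqrt{k|\mathcal C|\Ne}}{2\sqrt T\log^2T},\qquad \dD=T^{-\eta},\qquad
 \dF=\begin{cases}T^{-\eta}&\text{under scalar feedback,}\\ T^{-\eta}/d&\text{under item feedback.}\end{cases}
\]
Then
\begin{equation}
 R_T=\widetilde{\mathcal O}\left((N_T+1)\RB\Big(\frac T{N_T+1}\Big)+\bar\Delta\sqrt{|\mathcal C|\Ne(N_T+1)T}\right).
 \label{eq:main}
\end{equation}
\end{theorem}

As in~\cite{dal}, $\widetilde{\mathcal O}$ hides logarithms of $T$ and, under item feedback, of $d$. Its constant depends only on $\eta$, $s$ and the constant in Property~\ref{prop:detector}.

\textbf{What the Coupling Removes.} In DAL, one misplaced restart can spoil all later ones. The proof in~\cite{dal} therefore introduces two nested families of good events, decomposes over the first failed detection, and estimates each failure given the earlier successes. It must then bound the learner's regret multiplied by the indicator of a good event. To do so, it conditions on all forced observations and uses the fact that the alarms are independent of the learner's data. A final detection window that overruns the horizon is handled separately.

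The guarded run needs none of these steps. Its $k$th copy of $\mathcal B$ always starts inside segment $k$ and survives to the end of that segment, so the bound $\RB$ applies with no indicator. Its detectors always have a full window of rounds before the next change, whatever happened at earlier changes. A deadline beyond the horizon is never reached. Nothing is lost in the comparison, since the resulting inequality~\eqref{eq:explicit} agrees term by term with the explicit bound in the appendix of~\cite{dal}.

\subsection{On Sharing Observations with the Detector}

The finite-action experiments of~\cite{dal} also append the learner's observations to the histories, whereas the proof there treats forced observations only. For multi-armed bandits, a procedure with such sharing is analyzed in~\cite{dab}. Our bound on the regret of the guarded run does not depend on what the detectors read, so only the probability that the guard acts must be estimated again. This is done in Appendix~\ref{app:corollary}.

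\begin{corollary}\label{cor:shared}
Modify DAL so that the histories are also updated and tested in the learner's rounds. Under scalar feedback, $\mathcal J$ may be enlarged by finitely many context--action pairs. Take $\dD=T^{-\eta}$ and $\dF=T^{-\eta}/|\mathcal J|$ with $\eta\ge3/2$, and keep the other hypotheses of Theorem~\ref{thm:main}. Then~\eqref{eq:main} holds, with $\widetilde{\mathcal O}$ also hiding $\log|\mathcal J|$.
\end{corollary}

\section{Summary and Outlook}

We proved the regret theorem for DAL by coupling it with a run whose restarts are always timely. The learner's guarantee bounds the regret of that run, and the detector's guarantee bounds the probability that DAL departs from it. The two estimates do not interact, which is why the argument also tolerates shared observations. We have not determined whether Corollary~\ref{cor:shared} holds for every $\eta>1$ and every detector with Property~\ref{prop:detector}. Like the original proof, ours relies on separated change-points and does not address drift.

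\begin{thebibliography}{12}

\bibitem{dal}
A.~Gerogiannis, Y.-H. Huang, S.~Bose, and V.~V. Veeravalli, ``Detection augmented learning in non-stationary bandit environments,'' arXiv:2610.25782, 2026.

\bibitem{dalicml}
A.~Gerogiannis, Y.-H. Huang, S.~Bose, and V.~V. Veeravalli, ``DAL: A practical prior-free black-box framework for piecewise stationary bandits,'' in \emph{Proc. ICML}, 2026, arXiv:2501.19401.

\bibitem{cao}
Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie, ``Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit,'' in \emph{Proc. AISTATS}, 2019, arXiv:1802.03692.

\bibitem{li}
K.-T. Li, C.-C. Lin, P.-C. Hsieh, and Y.-C. Huang, ``A modularized framework for piecewise-stationary restless bandits,'' in \emph{Proc. AISTATS}, 2026, arXiv:2604.10177.

\bibitem{besson}
L.~Besson, E.~Kaufmann, O.-A. Maillard, and J.~Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' \emph{J. Mach. Learn. Res.}, vol.~23, no.~77, pp. 1--40, 2022.

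\bibitem{dab}
Y.-H. Huang, A.~Gerogiannis, S.~Bose, and V.~V. Veeravalli, ``Detection augmented bandit procedures for piecewise stationary MABs: A modular approach,'' arXiv:2501.01291, 2025.

\bibitem{shoup}
V.~Shoup, ``Sequences of games: A tool for taming complexity in security proofs,'' manuscript, 2006, \url{https://www.shoup.net/papers/games.pdf}.

\bibitem{br}
M.~Bellare and P.~Rogaway, ``The security of triple encryption and a framework for code-based game-playing proofs,'' in \emph{Proc. EUROCRYPT}, 2006.

\bibitem{piece}
A.~Ch. Madhusudanarao and R.~Singh, ``Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation,'' arXiv:2610.10250, 2026.

\bibitem{hv}
Y.-H. Huang and V.~V. Veeravalli, ``Sequential change detection for learning in piecewise stationary bandit environments,'' arXiv:2501.10974, 2025.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp. 13--30, 1963.

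\bibitem{doob}
J.~L. Doob, ``Note on probability,'' \emph{Ann. of Math.}, vol.~37, no.~2, pp. 363--367, 1936.

\end{thebibliography}

\appendices

\section{Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

Write $N=N_T$, $L_k=\nu_k-\nu_{k-1}$, $M=|\mathcal C|\Ne$ and $Q=\sqrt{M(N+1)T}$. Since $R_T\le\bar\Delta T$, we may assume $Q\le T$. Then $M(N+1)\le Q$, and for $k\le N+1$ we have $\alpha_k<1$, hence $\Ne\le p_k\le2\Ne/\alpha_k$.

The \emph{guarded run} is Algorithm~\ref{alg:dal} with two overrides. While its counter equals $k$:
\begin{enumerate}
\item[(G1)] an alarm raised before round $\nu_k$ is ignored;
\item[(G2)] if round $\nu_k+\ell_k\le T$ is about to be played, a restart is performed first.
\end{enumerate}
Let \emph{epoch $k$} be the rounds it plays with counter $k$. As $\nu_{N+1}=T+1$, there are at most $N+1$ epochs. By the two rules and Assumption~\ref{ass:sep}, on every sample path the first round $b_k$ of a nonempty epoch satisfies
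\begin{equation}
 \nu_{k-1}\le b_k\le\nu_{k-1}+\ell_{k-1},\qquad\text{and so}\qquad b_k\le\nu_k-m_k\quad\text{if }k\le N.
 \label{eq:start}
\end{equation}
The epoch consists of rounds $b_k,\dots,\nu_k-1$ and at most $\ell_k$ further rounds.

Give DAL and the guarded run the same data and the same internal randomness. If no override occurs, they play the same actions. In any case they share the comparator term in~\eqref{eq:regret}, so their regrets differ by at most $\bar\Delta$ per round. Let $R_T^\circ$ be the expected regret of the guarded run, and $q_k$ the probability that it uses an override with counter $k$. Then
\begin{equation}
 R_T\le R_T^\circ+\bar\Delta T\sum_{k=1}^{N+1}q_k.
 \label{eq:coupling}
\end{equation}
From now on we consider only the guarded run. An empty epoch contributes nothing, so we bound the contribution of epoch $k$ given $b_k=b\le T$, uniformly in $b$. This event is decided before round $b$, so it is independent of the later data and of the new copies of $\mathcal B$ and $\mathcal D$.

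\noindent$\bullet$ \emph{Bounding $R_T^\circ$.}
Rounds $b,\dots,\nu_k-1$ lie in segment $k$ and are played without a restart. The value of $b$ fixes which of them are forced, and at most $\Ne\lceil L_k/p_k\rceil\le\alpha_kL_k+\Ne$ are. The others form a stationary run of $\mathcal B$ of fixed length at most $L_k$. Hence the expected regret of the epoch is at most $\RB(L_k)+\bar\Delta(\alpha_kL_k+\Ne+\ell_k)$. Since $\sum_kL_k=T$ and $\RB$ is concave, Jensen's inequality gives
\begin{equation}
 R_T^\circ\le(N+1)\RB\Big(\frac T{N+1}\Big)+\bar\Delta\Big(\alpha_{N+1}T+(N+1)\Ne+\sum_{k=1}^N\ell_k\Big).
 \label{eq:guarded}
\end{equation}

\noindent$\bullet$ \emph{Bounding $q_k$.}
An override requires either an \emph{early alarm}, raised before round $\nu_k$, or a \emph{timeout}, meaning that $\nu_k+\ell_k\le T$ and rounds $b,\dots,\nu_k+\ell_k-1$ pass with no alarm. The contexts and the periodic schedule started at $b$ determine the rounds in which each history is due an observation. Given the contexts, the observations due to $\mathcal H_j$ are independent, with law $F_{k,j}$ in segment $k$ and $F_{k+1,j}$ in segment $k+1$. By Property~\ref{prop:detector}(i), an early alarm thus has probability at most $|\mathcal J|\dF$.

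For a timeout, suppose $\nu_k+\ell_k\le T$, so that $k\le N$. Fix $j$ with $|\mu_{k+1,j}-\mu_{k,j}|\ge\Delta_{\mathrm c}$. The $m_k$ rounds before $\nu_k$ lie in the epoch by~\eqref{eq:start}. The $\ell_k$ rounds starting at $\nu_k$ lie in segment $k+1$, by Assumption~\ref{ass:sep} if $k<N$ and by $\nu_k+\ell_k\le T$ if $k=N$. These two windows contain $g(\mD)$ and $g(\lD)$ scheduled plays of an action that feeds $\mathcal H_j$.

We claim that $g(x)$ such plays supply fewer than $x$ observations with probability at most $1/T$. With a fixed context, every play supplies one. Otherwise, each does so independently with probability at least $s$, according to its context. The number rounded up in Definition~\ref{def:windows} is the larger root $u$ of $2(su-x)^2=u\log T$, and it is at least $x/s$. Hoeffding's inequality~\cite{hoeffding} states that a sum of $u$ independent $[0,1]$-valued variables falls at least $y\ge0$ below its mean with probability at most $e^{-2y^2/u}$. Taking $u=g(x)$ and $y=su-x$ proves the claim.

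So, outside a set of context sequences of probability at most $2/T$, the history $\mathcal H_j$ is due some number $n\ge\mD$ of observations before $\nu_k$ and at least $\lD$ in the second window. They fall in distinct rounds before $T$, so $n+\lD<T$. For each such context sequence, Property~\ref{prop:detector}(ii) bounds the probability of a timeout by $\dD$. Therefore
\begin{equation}
 \sum_{k=1}^{N+1}q_k\le(N+1)|\mathcal J|\dF+N(\dD+2/T).
 \label{eq:override}
\end{equation}

\noindent$\bullet$ \emph{Substituting the parameters.}
Together, \eqref{eq:coupling}--\eqref{eq:override} give
\begin{align}
 R_T&\le(N+1)\RB\Big(\frac T{N+1}\Big)+\bar\Delta\sum_{k=1}^N\ell_k\nonumber\\
 &\quad+\bar\Delta\Big(\alpha_{N+1}T+(N+1)\Ne+T(N+1)|\mathcal J|\dF+TN\dD+2N\Big).
 \label{eq:explicit}
\end{align}
We have $\alpha_{N+1}T\le Q$, and both feedback models have $T|\mathcal J|\dF\le M$ and $T\dD\le1$. As $M(N+1)\le Q$, the second line is at most $6\bar\Delta Q$. The remaining sum is empty if $N=0$. Otherwise, $p_k\le2\Ne/\alpha_k\le4\log^2T\sqrt{MT/k}$ and $\sum_{k\le N}k^{-1/2}\le2\sqrt N$ give
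\[
 \sum_{k=1}^N\ell_k=g(\lD)\sum_{k=1}^Np_k\le8\,g(\lD)\,Q\log^2T.
\]
Finally, $g(\lD)=\mathcal O(\lD+\log T)$ for fixed $s$, and $\lD$ is logarithmic by Property~\ref{prop:detector}. This proves~\eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:shared}}
\label{app:corollary}

Guard the modified algorithm by (G1) and (G2). The proofs of \eqref{eq:start}--\eqref{eq:guarded} do not refer to the contents of the histories, so they still apply. It remains to bound $q_k$, again given $b_k=b$.

For a history $\mathcal H_j$, list the observations it receives in epoch $k$ before round $\nu_k$. Extend the list to an infinite sequence $U_1,U_2,\dots$ by fresh draws from $F_{k,j}$. Whether a round feeds $\mathcal H_j$ is settled by its context and action, before its feedback is seen. Each $U_i$ therefore has conditional law $F_{k,j}$ given the preceding ones, so the sequence is i.i.d. This is Doob's optional skipping argument~\cite{doob}. An early alarm on $\mathcal H_j$ implies an alarm on $U_1,\dots,U_T$, so early alarms again have total probability at most $|\mathcal J|\dF$.

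For a timeout, suppose $\nu_k+\ell_k\le T$ and choose $j$ as before. Form $V_1,V_2,\dots$ in the same way from the observations that $\mathcal H_j$ receives in epoch $k$ from round $\nu_k$ on, extended by fresh draws from $F_{k+1,j}$. Given the rounds before $\nu_k$ and the sequence $(U_i)$, the same argument shows that $(V_i)$ is i.i.d.\ with law $F_{k+1,j}$. In particular, it is independent of $(U_i)$.

Except with probability $2/T$, the forced rounds alone are due to supply $\mD$ and $\lD$ observations in the two windows. In that case, a timeout implies that $\mathcal D$ is silent on
\[
 U_1,\dots,U_n,V_1,\dots,V_{\lD}
\]
for some $n$ with $\mD\le n\le L_k$ and $n+\lD<T$. By Property~\ref{prop:detector}(ii) and a union bound over $n$, this has probability at most $L_k\dD$. Thus~\eqref{eq:explicit} holds with $TN\dD$ replaced by $T^2\dD\le\sqrt T\le Q$. Since $T|\mathcal J|\dF\le1$, the substitution of the parameters is unchanged.\hfill$\square$

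\end{document}
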